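\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib}
\usepackage[ruled,vlined]{algorithm2e}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{condition}{Condition}
\newtheorem{assumption}{Assumption}

\def\T{{\mathrm{\scriptscriptstyle T}}}
\def\Wa{\mathcal{W}_a}
\def\Wall{\mathcal{W}_\infty}
\def\pv{\mathrm{pv}}
\def\cpv{\overline{\mathrm{pv}}}
\def\one{\mathbf{1}}
\def\Z{\mathbb{Z}}
\def\R{\mathbb{R}}

\begin{document}

\title{\bf Rerandomization tests without new assignments:\\ lattice certificates and conditional lower bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Fisher randomization tests under rerandomization are computed by drawing many new acceptable assignments, which is slow when the acceptance probability $p_a$ is small. We ask how much computation a test needs if it must control the type one error for all covariates and outcomes. We study the Mahalanobis criterion with $n$ units in two equal groups, $p$ covariates, and a threshold $a\le1$. We assume that $\Lambda=p\log(n/a)$, which has the order of $\log(1/p_a)$ for small thresholds, is at most a small power of $n$. First, we use lattice reduction to compute an upper bound on the Fisher $p$-value without drawing any assignment. The bound is valid for every dataset and takes nearly linear time when $\Lambda\le c(\log n)^3/\log\log n$. For Gaussian covariates, a linear model with coefficients of bounded norm, and $a\to0$, it has the local power of the Fisher test. Second, we show that the exponent 3 is sharp under a subexponential learning-with-errors assumption. If $\Lambda\ge(\log n)^{3+\zeta}$ and $a\le n^{-1-\zeta}$ for some $\zeta>0$, then for Gaussian covariates every polynomial-time exact level-$\alpha$ test has power at most $2\alpha+o(1)$, however large the treatment effect. A similar impossibility holds for conditional randomization tests with binary covariates.
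\end{abstract}

\section{Introduction}\label{sec:intro}

Rerandomization restricts an experiment to assignments whose covariate imbalance is below a threshold \citep{morgan2012}. It reduces the asymptotic variance of the difference-in-means estimator \citep{li2018}, and the full gain requires a threshold that shrinks with the sample size \citep{wang2022}. Small thresholds also make large-sample approximations harder to justify, because the acceptable assignments may be few or may resemble each other. Fisher randomization tests avoid this difficulty. Under the sharp null hypothesis they control the type one error for any covariates, outcomes, and threshold.

The price is computation. With acceptance probability $p_a$, acceptance-rejection sampling needs about $B/p_a$ trials to produce $B$ reference assignments. \citet{zhu2023} identified this cost as an obstacle to stringent thresholds and reduced it by switching pairs of units. Further samplers were proposed by \citet{lu2023}, \citet{lu2026}, and \citet{ribeiro2026}, and the device of \citet{besag1989} allows dependent draws. All these approaches look for more acceptable assignments. The analyst, however, only needs a test that is valid in finite samples and has good power. This raises two questions. Must such a test find other acceptable assignments? How small can $p_a$ be before no such test can be computed?

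We answer both questions for classical rerandomization with the Mahalanobis distance, $n$ units in two equal groups, $p$ covariates, and a threshold $a\le1$. The difficulty is measured by $\Lambda=p\log(n/a)$, which we take to be at most a small power of $n$. We require validity for all covariates and outcomes, and we evaluate power for Gaussian covariates.

Our first contribution is an exact test that draws no assignments. It applies lattice reduction to covariate differences within pairs of units, in order to verify that the covariates have no hidden periodic structure. If the verification succeeds, the Fisher $p$-value is provably close to a normal tail probability. For Gaussian covariates it succeeds with probability tending to one, and it takes nearly linear time when $\Lambda\le c(\log n)^3/\log\log n$. For comparison, with fixed $p$, the differencing methods of \citet{kk1982} and \citet{turner2020} reach only $\Lambda$ of order $(\log n)^2$. Between these two orders we know of no polynomial-time method that finds even one acceptable assignment.

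Our second contribution is a lower bound with the same exponent. Suppose that $\Lambda\ge(\log n)^{3+\zeta}$ and $a\le n^{-1-\zeta}$. Under a subexponential version of the learning-with-errors (LWE) assumption \citep{regev2009}, every polynomial-time exact test has power at most $2\alpha+o(1)$ for Gaussian covariates. The standard polynomial version suffices if $\Lambda\ge n^\zeta$. The reason is that an experiment with $2^{n-o(n)}$ acceptable assignments cannot be distinguished efficiently from one with only two. If the analyst is promised that the acceptance probability is at least half its nominal value, some power returns. In the normal linear model, the smallest detectable effect is then larger than that of the Fisher test by a factor of order $\sqrt{\log(1/p_a)}$.

The closest work is that of \citet{vafa2025}. Under worst-case lattice assumptions, they proved that it is hard to \emph{find} very well-balanced signings of Gaussian vectors, and they obtained the exponent 3 for a single covariate. Hardness of search does not by itself limit tests, since a test need not search. Our lower bound covers all exact tests, including their access to the observed acceptable assignment, and our algorithm attains its exponent. We build on several known ideas. Indistinguishable injective and lossy modes come from \citet{peikert2008}, hidden periodicity in Gaussian data from \citet{bruna2021}, and the exchange of dimension for precision from \citet{brakerski2013}. Our Fourier argument follows \citet{erdos1959} and \citet{borgs2001}, with a condition akin to the least common denominator of \citet{rudelson2008}. Lattice reduction was applied to simultaneous approximation by \citet{lll1982} and to certificates for random subset sums by \citet{furst1989}.

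Our third contribution concerns completely randomized experiments that are analyzed conditionally on the observed imbalance. With $(\log n)^{3+\zeta}$ random binary covariates, and under the same subexponential assumption, no polynomial-time conditionally exact test has power above $\alpha+o(1)$. Here the design costs nothing and only the analysis is hard.

Section~\ref{sec:framework} sets out the framework. Section~\ref{sec:cert} presents the test, Section~\ref{sec:hard} the lower bounds, and Section~\ref{sec:cond} the result for conditional tests. Section~\ref{sec:dis} discusses limitations. The Appendix contains the proofs.

\section{Rerandomization and exact tests}\label{sec:framework}

\subsection{Framework and notation}

Unit $i=1,\dots,n$ has covariates $X_i\in\R^p$, potential outcomes $Y_i(1)$ and $Y_i(0)$, treatment $W_i\in\{0,1\}$, and observed outcome $Y_i=Y_i(W_i)$. The number $n$ is even and half of the units are treated. We identify $W$ with $z=2W-\one$, which belongs to $\Wall=\{z\in\{-1,1\}^n:\one^\T z=0\}$. The difference in means is $\widehat\tau=2z^\T Y/n$.

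Let $X$ be the $n\times p$ covariate matrix and $X_c$ its centered version, which we assume to have rank $p$. Let $U=X_c(X_c^\T X_c)^{-1/2}$, with rows $u_i^\T$. For $y\in\R^n$, let $y^\perp$ be the residual from the least squares fit of $y$ on $(\one,X)$. We write $\|\cdot\|$ for the Euclidean norm and $\Phi$ for the standard normal distribution function.

\subsection{Rerandomization}

The Mahalanobis distance between the covariate means of the two groups equals $M(z)=(1-1/n)\|U^\T z\|^2$. Rerandomization draws $z$ uniformly from
$$
\Wa=\{z\in\Wall:M(z)\le a\}=\{z\in\Wall:\|U^\T z\|\le\rho\},\qquad \rho^2=an/(n-1).
$$
This set is symmetric under $z\mapsto-z$. The nominal acceptance probability is $p_a=P(\chi^2_p\le a)$. Both $p$ and $a$ may depend on $n$. We fix $\delta\in(0,1/20]$ and impose the following condition in Sections~\ref{sec:cert} and~\ref{sec:hard}.

\begin{condition}\label{cond:size}
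We have $0<a\le1$ and $\Lambda\equiv p\log(n/a)\le n^\delta$.
\end{condition}

Comparing a ball with its inscribed and circumscribed cubes gives $(p/2)\log(1/a)\le\log(1/p_a)\le\Lambda$. Thus $\log(1/p_a)$ lies between $\Lambda/6$ and $\Lambda$ when $a\le n^{-1/2}$.

\subsection{Exact tests and their cost}

Under the sharp null hypothesis, $Y$ equals a fixed vector $y$. Let $\phi(X,z,Y)$ be the probability that a test rejects. We call the test \emph{exact} at level $\alpha$ if
\begin{equation}\label{eq:exact}
|\Wa|^{-1}\sum_{z\in\Wa}\phi(X,z,y)\le\alpha
\end{equation}
for every $y$ and every $X$ with nonempty $\Wa$. The one-sided Fisher test, which rejects when
$$
\pv=|\Wa|^{-1}\,|\{z'\in\Wa:z'^\T Y\ge z^\T Y\}|
$$
is at most $\alpha$, is exact. Applying an exact test to $Y-\tau_0W$ for each $\tau_0$ gives a confidence set for a constant effect.

We evaluate power in the \emph{Gaussian experiment}, in which $X$ has independent $N(0,1)$ entries and $z$ is uniform on $\Wa$. Our results imply that $\Wa$ is nonempty with probability tending to one. Some statements also use the model
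\begin{equation}\label{eq:model}
Y_i=\beta_0+\beta^\T X_i+\tau W_i+\sigma\varepsilon_i,\qquad h=\sqrt n\,\tau/(2\sigma).
\end{equation}
Here $\beta_0$ and $\sigma>0$ are fixed, and the $\varepsilon_i$ are independent of $(X,z)$ and are independent draws from a fixed distribution with mean zero and variance one.

A \emph{polynomial-time} procedure is a possibly randomized algorithm that reads binary digits of its inputs and stops within a number of steps polynomial in $n$. Parameter sequences such as $p$, $a$, $\beta$, and $\tau$ are taken to be computable in polynomial time.

There is a simple reason why generic methods need new assignments. Consider a test that is exact for every symmetric acceptance set and learns about the set only by checking candidate assignments. Until it finds an acceptable assignment other than $\pm z$, it behaves as it would on the set $\{z,-z\}$, where \eqref{eq:exact} limits its rejection probability to $2\alpha$. A useful test without new assignments must therefore examine the covariates themselves.

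\section{Certified randomization tests}\label{sec:cert}

At a small threshold, moment conditions do not guarantee a normal approximation. If some linear combination of the covariates is nearly integer-valued, the balance constraint also restricts the signed sum of its small fractional parts. These parts can encode any variable, including the outcome. The second condition below excludes such structure. We call $X$ \emph{regular} if
\begin{enumerate}
\item[(R1)] $\max_i\|u_i\|\le n^{\delta-1/2}$;
\item[(R2)] $\sum_{i=1}^n\sin^2(t+u_i^\T\theta)\ge4n^{2\delta}$ for all $t\in\R$ and all $\theta\in\R^p$ with $\Theta_0\le\|\theta\|\le\Theta_1$, where $\Theta_0=n^{1/2-\delta}/4$ and $\Theta_1=n^{4\delta}/\rho$.
\end{enumerate}
For $y^\perp\neq0$, define
$$
\Delta(y)=n^{-\delta}+\frac{\max_i|y_i^\perp|+\sqrt a\,\|U^\T y\|}{\|y^\perp\|}.
$$

\begin{theorem}\label{thm:llt}
There are constants $C_0$ and $n_0$, depending only on $\delta$, with the following property. If Condition~\ref{cond:size} holds, $n\ge n_0$, and $X$ is regular, then
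$$
\left|\frac{|\Wa|}{p_a|\Wall|}-1\right|\le C_0n^{-\delta}.
$$
Moreover, for $z$ uniform on $\Wa$ and every $y$ with $y^\perp\neq0$,
$$
\sup_{x\in\R}\left|P(z^\T y\ge x)-\{1-\Phi(x/\|y^\perp\|)\}\right|\le C_0\Delta(y).
$$
\end{theorem}

To obtain an exact test, we must verify regularity for the covariates at hand. Condition (R2) is vacuous if $a\ge16n^{10\delta-1}$. For much smaller thresholds, checking it on a grid would cost about as much as acceptance-rejection sampling. Algorithm~\ref{alg:cert} avoids the grid. It divides some of the units into small blocks of pairs and attaches a lattice to each block. A violation of (R2) creates a short vector in most of these lattices. For Gaussian covariates the shortest vectors are longer by a power of $n$, so a crude approximation to their length is enough.

\begin{algorithm}[t]
\caption{Certification of the covariates}\label{alg:cert}
\textbf{Input} Covariates $X$, threshold $a$, constant $\delta$.

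\lIf{$n<n_0$ or (R1) fails}{stop and output ``not certified''}
\lIf{$a\ge16n^{10\delta-1}$}{stop and output ``certified''}
Set $m=\lceil64\Lambda/\log n\rceil$, $J=\lceil n^{3/4}\rceil$, and $H=\lceil n/a\rceil$\;
Divide the first $2mJ$ units, in index order, into $J$ blocks of $m$ pairs\;
\For{$j=1,\dots,J$}{
Form the $m\times p$ matrix $V_j$ with a row $(u_i-u_{i'})^\T$ for each pair $(i,i')$ in block $j$\;
\If{the smallest singular value of $V_j$ is at least $n^{-1/2}$}{
Let $\Pi_j$ project onto the orthogonal complement of the columns of $V_j$\;
Find a nonzero vector of $\mathcal L_j=\{(\Pi_jk,\,k/H):k\in\Z^m\}$ that is at most $n^{1/10}$ times as long as the shortest one\;
Let block $j$ pass if this vector is longer than $n^{-1/8}$\;
}
}
\textbf{Output} ``certified'' if at least $J/2$ blocks pass, and ``not certified'' otherwise.
\end{algorithm}

\begin{theorem}\label{thm:cert}
Suppose that Condition~\ref{cond:size} holds and that $n_0=n_0(\delta)$ is large enough.
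\begin{enumerate}
\item[(i)] Every $X$ that Algorithm~\ref{alg:cert} certifies is regular.
\item[(ii)] A matrix with independent $N(0,1)$ entries is certified with probability tending to one.
\item[(iii)] For an absolute constant $C$, the running time is
$$
O\left(\Lambda^C\left[n+n^{3/4}\exp\left\{\frac{C\Lambda\log\Lambda}{(\log n)^2}\right\}\right]\right),
$$
and it is $O(n\Lambda^C)$ if $a\ge16n^{10\delta-1}$. In particular, for an absolute constant $c>0$, it is $n(\log n)^{O(1)}$ whenever $\Lambda\le c(\log n)^3/\log\log n$.
\end{enumerate}
\end{theorem}

If $X$ is certified and $Y^\perp\ne0$, we define the \emph{certified $p$-value} by
$$
\cpv=\min\left\{1,\ 1-\Phi\left(z^\T Y/\|Y^\perp\|\right)+C_0\Delta(Y)\right\}.
$$
Otherwise we set $\cpv=1$. Certification does not involve $z$ or $Y$, so it is done once for all outcomes and all hypothesized constant effects. Each $p$-value then requires one least squares fit.

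\begin{corollary}\label{cor:power}
Suppose that Condition~\ref{cond:size} holds.
\begin{enumerate}
\item[(i)] We always have $\cpv\ge\pv$, so the test that rejects when $\cpv\le\alpha$ is exact. If $X$ is certified and $Y^\perp\ne0$, then also $\cpv\le\pv+2C_0\Delta(Y)$.
\item[(ii)] In the Gaussian experiment with model \eqref{eq:model}, let $h$ be fixed and $\sqrt a\,\|\beta\|\to0$. Then the powers of this test and of the Fisher test both tend to $\Phi\{h-\Phi^{-1}(1-\alpha)\}$. With normal errors, no exact test has a larger power.
\end{enumerate}
\end{corollary}

\section{Limits of polynomial-time inference}\label{sec:hard}

We first state the computational assumptions. Let $d=d(n)$, let $q$ be the smallest prime above $n^2$, and let $\chi$ be the $N(0,d)$ distribution rounded to the nearest integer. Draw $A$ uniformly from $\Z_q^{n\times d}$, and draw $s\in\Z^d$ and $e\in\Z^n$ with independent entries from $\chi$. We say that LWE is \emph{hard in dimension $d$} if, for every polynomial-time algorithm and all large $n$, the probabilities that it accepts $(A,As+e\bmod q)$ and that it accepts a uniform matrix in $\Z_q^{n\times(d+1)}$ differ by at most $1/n$.

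\begin{assumption}[Polynomial LWE]\label{as:poly}
LWE is hard in dimension $\lceil n^c\rceil$ for every $c\in(0,1)$.
\end{assumption}

\begin{assumption}[Subexponential LWE]\label{as:sub}
LWE is hard in dimension $\lceil(\log n)^{2+c}\rceil$ for every $c>0$.
\end{assumption}

Assumption~\ref{as:poly} is standard in cryptography. It follows from the worst-case quantum hardness of approximating shortest vector problems within polynomial factors \citep{regev2009,applebaum2009}. Assumption~\ref{as:sub} says that, for $\gamma<1/2$, time $\exp\{O(d^\gamma)\}$ does not suffice at modulus $\exp\{\Theta(d^\gamma)\}$. Lattice reduction attacks need $\gamma\ge1/2$. This is the LWE counterpart of the subexponential worst-case assumption of \citet{vafa2025}.

\begin{condition}\label{cond:hard}
For a constant $\zeta\in(0,1)$, we have $a\le n^{-1-\zeta}$. In addition, either (a) $\Lambda\ge n^\zeta$ and Assumption~\ref{as:poly} holds, or (b) $\Lambda\ge(\log n)^{3+\zeta}$ and Assumption~\ref{as:sub} holds.
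\end{condition}

Two sequences of distributions are \emph{indistinguishable} if every polynomial-time algorithm accepts samples from them with probabilities that differ by $o(1)$.

\begin{theorem}\label{thm:hard}
Suppose that Conditions~\ref{cond:size} and~\ref{cond:hard} hold.
\begin{enumerate}
\item[(i)] The distribution of $(X,z)$ in the Gaussian experiment is indistinguishable from a distribution under which $\Wa=\{z,-z\}$ with probability tending to one.
\item[(ii)] Let $Y$ be generated from $(X,z)$ by any polynomial-time mechanism. In the Gaussian experiment, every polynomial-time exact level-$\alpha$ test rejects with probability at most $2\alpha+o(1)$.
\end{enumerate}
\end{theorem}

Part (ii) includes model \eqref{eq:model} with normal errors and any effect size, and even the noiseless outcome $Y=W$. For $\alpha\le1/2$, the bound is attained by the test that rejects with probability $2\alpha$ whenever $\widehat\tau>0$. By duality, a polynomial-time exact confidence set contains any prescribed value with probability at least $1-2\alpha-o(1)$, however far that value is from the true effect. Corollary~\ref{cor:power} still applies in this regime, so the Fisher test remains efficient and the loss is entirely computational.

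When $\Lambda=n^{o(1)}$, we may take $\delta$ arbitrarily small. Under Assumption~\ref{as:sub} and the conditions of Corollary~\ref{cor:power}(ii) with normal errors, we obtain for every $\zeta\in(0,1)$:
\begin{center}
\begin{tabular}{ll}
\hline
Regime & Best polynomial-time exact test\\
\hline
$a\ge n^{-1+\zeta}$ \ or \ $\Lambda\le(\log n)^{3-\zeta}$ & local power of the Fisher test\\
$a\le n^{-1-\zeta}$ \ and \ $\Lambda\ge(\log n)^{3+\zeta}$ & power at most $2\alpha+o(1)$\\
\hline
\end{tabular}
\end{center}
For a fixed number of covariates, the transition is at $p_a=\exp\{-(\log n)^{3+o(1)}\}$.

An experimenter who has run acceptance-rejection sampling may have evidence that $\Wa$ is large. The next theorem shows how much this evidence helps. We call a test \emph{exact under the promise} if \eqref{eq:exact} holds whenever $|\Wa|\ge p_a|\Wall|/2$. By Theorems~\ref{thm:llt} and~\ref{thm:cert}, Gaussian covariates satisfy the promise with probability tending to one.

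\begin{theorem}\label{thm:promise}
Suppose that Conditions~\ref{cond:size} and~\ref{cond:hard} hold. Consider the Gaussian experiment and model \eqref{eq:model} with normal errors.
\begin{enumerate}
\item[(i)] If $h^2\le\zeta^2\Lambda/500$, every polynomial-time test that is exact under the promise has power at most $2\alpha+o(1)$.
\item[(ii)] The test that rejects when $z^\T Y^\perp>\|Y^\perp\|\left[2\log\{2(n+1)/(\alpha p_a)\}\right]^{1/2}$ is exact under the promise. Its power tends to one if $h\ge C\sqrt\Lambda$, for an absolute constant $C$.
\end{enumerate}
\end{theorem}

Under the promise, the smallest effect detectable in polynomial time is therefore of order $\sigma\sqrt{\log(1/p_a)/n}$, whereas the Fisher test detects effects of order $\sigma/\sqrt n$. The test in part (ii) merely divides a tail bound for complete randomization by the acceptance probability. Part (i) says that this crude correction has the best possible rate.

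\section{Conditional randomization tests}\label{sec:cond}

Sets of balanced assignments also arise after complete randomization, when the analyst conditions on the observed imbalance \citep{hennessy2016,branson2019}. For binary covariates, the reference set is
$$
\mathcal F(X,z)=\{z'\in\Wall:X^\T z'=X^\T z\}.
$$
The same sets underlie exact logistic regression and the tests of \citet{rosenbaum1984} for observational studies. A test is \emph{conditionally exact} if the average of $\phi(X,\cdot,y)$ over $\mathcal F(X,z)$ is at most $\alpha$ for all binary $X$, all $z$, and all $y$. The conditional Fisher test, which replaces $\Wa$ by $\mathcal F(X,z)$ in the definition of $\pv$, has this property.

\begin{theorem}\label{thm:cond}
Let $X$ have independent Bernoulli$(1/2)$ entries, with $p\log n=o(n)$, and let $z$ be uniform on $\Wall$ and independent of $X$.
\begin{enumerate}
\item[(i)] In model \eqref{eq:model} with $\beta=0$ and fixed $\tau>0$, the power of the conditional Fisher test tends to one.
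\item[(ii)] For some $\zeta\in(0,1)$, suppose either that $p\ge n^\zeta$ and Assumption~\ref{as:poly} holds, or that $p\ge(\log n)^{3+\zeta}$ and Assumption~\ref{as:sub} holds. If $Y$ is generated from $(X,z)$ in polynomial time, every polynomial-time conditionally exact test rejects with probability at most $\alpha+o(1)$.
\end{enumerate}
\end{theorem}

\section{Discussion}\label{sec:dis}

Reference assignments serve two purposes in a Fisher randomization test. They approximate the null distribution, and they show that the design was random enough to support a rejection. Lattice reduction can serve both purposes directly. Beyond the threshold in Section~\ref{sec:hard}, the second purpose cannot be served in polynomial time unless the LWE assumption fails.

Our aim was to locate this threshold. We have not optimized $C_0$ and $n_0$, and the values that the proofs give are far too large for trials of ordinary size. Algorithm~\ref{alg:cert} is thus not yet a practical replacement for pair switching. Bounding the Fourier integrals numerically for the observed covariates might make it one.

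Several questions remain. We treat equal groups and the uniform distribution on $\Wa$, so the certified $p$-value does not apply to the non-uniform output of pair-switching rerandomization. When $p$ is a fixed power of $n$, our upper and lower bounds on the critical value of $a$ differ by a power of $n$. Finally, Theorem~\ref{thm:promise} gives the analyst a lower bound on $|\Wa|$. We do not know whether an accurate value of $|\Wa|$ would help more.

\appendix
\section{Proofs of the main results}
\setcounter{equation}{0}
\renewcommand{\theequation}{A\arabic{equation}}

Throughout, $n$ is sufficiently large in terms of $\delta$ and, where it appears, $\zeta$. Condition~\ref{cond:size} implies $p\log n\le\Lambda\le n^\delta$.

\subsection{Proof of Theorem~\ref{thm:llt}}

\begin{proof}
Implied constants depend only on $\delta$. Call a quantity \emph{negligible} if it is $O\{\exp(-cn^{2\delta})\}$ for some $c>0$. Multiplication by $\exp\{O(\Lambda)\}$, and in particular division by $p_a$, preserves negligibility.

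\emph{Step 1: smoothing the acceptance region.} Let $\kappa=n^{-2\delta}$, $\eta=\rho n^{-3\delta}$, and $g\sim N(0,I_p)$. Define
$$
f_\pm(x)=P\{\|x+\eta g\|\le\rho(1\pm\kappa)\},\qquad x\in\R^p.
$$
The probability $\epsilon_n=P(\|g\|>n^\delta)\le2^{p/2}\exp(-n^{2\delta}/4)$ is negligible. Since $\kappa\rho/\eta=n^\delta$,
\begin{equation}\label{eq:sandwich}
f_-(x)-\epsilon_n\le I_{\{\|x\|\le\rho\}}\le f_+(x)+\epsilon_n.
\end{equation}
Let $v_\pm$ be the volume of the ball of radius $\rho(1\pm\kappa)$. The Fourier transforms satisfy $|\widehat f_\pm(\theta)|\le v_\pm\exp(-\eta^2\|\theta\|^2/2)$. Because $a\le1$ and $p\kappa\le n^{-\delta}$, we have $(2\pi)^{-p/2}v_\pm=O(p_a)$. The inequality $P(\chi^2_p\le\lambda^2x)\le\lambda^pP(\chi_p^2\le x)$ for $\lambda\ge1$ gives
\begin{equation}\label{eq:gauss}
Ef_\pm(g)=P\{(1+\eta^2)\chi_p^2\le\rho^2(1\pm\kappa)^2\}=p_a\{1+O(n^{-\delta})\}.
\end{equation}

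\emph{Step 2: Fourier inversion.} Let $r=y^\perp/\|y^\perp\|$, $r_*=\max_i|r_i|$, and $T=\min\{n^\delta,1/(2r_*)\}$. For $|s|\le T$, define
$$
I_\pm(s)=|\Wall|^{-1}\sum_{z\in\Wall}f_\pm(U^\T z)\exp(\mathrm is\,r^\T z).
$$
For $z\in\{-1,1\}^n$, the sum $\one^\T z$ is even, so the indicator of $\one^\T z=0$ equals $\pi^{-1}\int_{-\pi/2}^{\pi/2}\exp(\mathrm it\one^\T z)\,dt$. Therefore,
\begin{equation}\label{eq:fourier}
I_\pm(s)=\frac{1}{\omega_n(2\pi)^p}\int_{-\pi/2}^{\pi/2}\int_{\R^p}\widehat f_\pm(\theta)\prod_{i=1}^n\cos\xi_i\;d\theta\,dt,\qquad \xi=t\one+U\theta+sr,
\end{equation}
where $\omega_n=\pi2^{-n}|\Wall|=\sqrt{2\pi/n}\,\{1+O(1/n)\}$. By orthogonality, $\|\xi\|^2=nt^2+\|\theta\|^2+s^2$.

Suppose that we replace the product in \eqref{eq:fourier} by $\exp(-\|\xi\|^2/2)$ and integrate $t$ over $\R$. By \eqref{eq:gauss}, the result is $c_\pm p_ae^{-s^2/2}$, where $c_\pm=1+O(n^{-\delta})$ does not depend on $s$. The part of this Gaussian integral outside $\{|t|\le1/4,\ \|\theta\|\le\Theta_0\}$ is negligible. We bound the remaining error in three regions.

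(a) Let $|t|\le1/4$ and $\|\theta\|\le\Theta_0$. By (R1), $|\xi_i|\le1$ for all $i$. Since $\exp(-x^2/2-x^4)\le\cos x\le\exp(-x^2/2)$ for $|x|\le1$,
$$
\Big|\prod_i\cos\xi_i-e^{-\|\xi\|^2/2}\Big|\le e^{-\|\xi\|^2/2}\sum_i\xi_i^4\le27e^{-\|\xi\|^2/2}\left(nt^4+n^{2\delta-1}\|\theta\|^4+s^4r_*^2\right).
$$
Using $|\widehat f_\pm|\le v_\pm$ and $E\|g\|^4=p(p+2)$, this region contributes an error $O(p_a)e^{-s^2/2}(n^{4\delta-1}+s^4r_*^2)$.

(b) Let $\|\theta\|\le\max(\Theta_0,\Theta_1)$, with $(t,\theta)$ outside region (a). Write $\sin\xi$ for the vector of sines. If $\|\theta\|\le\Theta_0$, then $|t|>1/4$ and $\|\sin\xi\|\ge\sqrt n\sin(1/4)-\Theta_0-T\ge n^\delta$. Otherwise, (R2) gives $\|\sin\xi\|\ge2n^\delta-T\ge n^\delta$. In both cases,
$$
\Big|\prod_i\cos\xi_i\Big|\le\exp(-\|\sin\xi\|^2/2)\le\exp(-n^{2\delta}/2).
$$
The region has volume at most $\exp\{O(\Lambda)\}$, so its contribution is negligible.

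(c) Let $\|\theta\|>\max(\Theta_0,\Theta_1)$. As $\Theta_1=n^\delta/\eta$, the integral of $|\widehat f_\pm|$ over this set is at most $v_\pm(2\pi)^{p/2}\eta^{-p}\epsilon_n$, which is negligible.

Altogether, uniformly in $|s|\le T$,
\begin{equation}\label{eq:I}
I_\pm(s)/p_a=c_\pm e^{-s^2/2}+O\left(n^{-1/2}+r_*^2s^4e^{-s^2/2}\right).
\end{equation}

\emph{Step 3: conclusion.} Taking $s=0$ and using \eqref{eq:sandwich} proves the first claim. It also shows that the average of $|f_+(U^\T z)-I_{\{z\in\Wa\}}|$ over $\Wall$ is $O(p_an^{-\delta})$. Hence the uniform distribution on $\Wa$ is within $O(n^{-\delta})$, in total variation, of the distribution on $\Wall$ proportional to $f_+(U^\T z)$.

Under the latter distribution, $r^\T z$ has characteristic function $\psi(s)=I_+(s)/I_+(0)$. Esseen's smoothing inequality bounds its Kolmogorov distance from $\Phi$ by a constant times
$$
\frac1T+\int_{-T}^T\frac{|\psi(s)-e^{-s^2/2}|}{|s|}\,ds.
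$$
For $|s|\le1/n$, the integrand is at most $\sqrt n+1$, because $|r^\T z|\le\sqrt n$. For larger $|s|$ we use \eqref{eq:I}. The distance is thus $O(1/T+n^{-1/2}\log n+r_*^2)=O(n^{-\delta}+r_*)$.

Finally, $z^\T y=\|y^\perp\|\,r^\T z+(U^\T z)^\T U^\T y$, and the last term is at most $\rho\|U^\T y\|$ in absolute value on $\Wa$. The second claim follows because $\Phi$ is Lipschitz.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:cert}}

We use three known facts.
\begin{enumerate}
\item[(F1)] An $m\times p$ standard Gaussian matrix with $m\ge p$ has all its singular values in the range $\sqrt m\pm(\sqrt p+t)$, except with probability $2e^{-t^2/2}$ \citep{davidson2001}.
\item[(F2)] If $\Pi$ projects onto a uniformly random $l$-dimensional subspace of $\R^m$, then $P(\|\Pi k\|\le x\|k\|)\le(emx^2/l)^{l/2}$ for fixed $k\neq0$ \citep[Lemma 2.2]{dasgupta2003}.
\item[(F3)] A shortest nonzero vector of a rational lattice of rank $m$ can be found deterministically in time $2^{O(m)}$ times a polynomial in the input length \citep{mv2013}. For $2\le K<m$, a nonzero vector at most $K^{c_0m/K}$ times as long can be found deterministically in time $2^{O(K)}$ times such a polynomial, where $c_0$ is an absolute constant. This is block reduction \citep{schnorr1987,gama2008} with the preceding algorithm as its subroutine.
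\end{enumerate}

\begin{proof}
(i) We need only check (R2) when the lattice step is reached. Fix $t$ and $\theta$ as in (R2), and consider a block $j$ that passes. Write $V_j\theta/\pi=k+\epsilon$, where $k\in\Z^m$ and $\epsilon\in[-1/2,1/2]^m$. We claim that $\|\epsilon\|\ge n^{-1/4}$.

If $k=0$, then $\|\epsilon\|\ge n^{-1/2}\Theta_0/\pi\ge n^{-1/4}$. Now suppose that $k\ne0$ and $\|\epsilon\|<n^{-1/4}$. Then $\|\Pi_jk\|=\|\Pi_j\epsilon\|<n^{-1/4}$. Since $\|V_j\theta\|\le\sqrt2\|\theta\|$, we also have $\|k\|/H\le(\Theta_1+1)/H\le n^{-1/4}$. Thus $\mathcal L_j$ has a nonzero vector of length at most $2n^{-1/4}$. But the block passed, so every nonzero vector is longer than $n^{-1/8-1/10}$. This contradiction proves the claim.

We have $|\sin(x-x')|\le|\sin x|+|\sin x'|$, and $|\sin\pi x|\ge2|x|$ for $|x|\le1/2$. Hence
$$
\sum_{i\in\text{block }j}\sin^2(t+u_i^\T\theta)\ge\frac12\sum_{l=1}^m\sin^2(\pi\epsilon_l)\ge2\|\epsilon\|^2\ge2n^{-1/2}.
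$$
Summing over at least $J/2$ blocks gives the lower bound $n^{1/4}\ge4n^{2\delta}$.

(ii) Let $\mathcal G$ be the event that all singular values of $X_c$ lie in the range $\sqrt n\,(1\pm n^{-1/4})$. By (F1), $P(\mathcal G)\to1$. Also $\max_i\|X_i\|^2=O_P(p+\log n)$, so $\max_i\|u_i\|\le n^{\delta-1/2}/2$ with probability tending to one.

We have $V_j=\sqrt2\,G_j(X_c^\T X_c)^{-1/2}$, where the $G_j$ are independent $m\times p$ standard Gaussian matrices. Since $m\ge64p$, (F1) shows that the smallest singular value of $G_j$ is at least 2, except with probability $2e^{-25/2}$. On this event and $\mathcal G$, the smallest singular value of $V_j$ is at least $2n^{-1/2}$.

The projection $\Pi_j$ depends only on $G_j$, and its range is a uniformly random subspace of dimension $m-p$. A vector of $\mathcal L_j$ with length at most $2n^{-1/8}$ has $\|k\|\le H$ and $\|\Pi_jk\|\le2n^{-1/8}$. For fixed $k\neq0$, the latter event has probability at most $(4n^{-1/8}/\|k\|)^{m-p}$ by (F2). By packing balls of radius $1/2$, at most $(5\cdot2^l)^m$ integer points satisfy $2^l\le\|k\|<2^{l+1}$. The probability that such a nonzero vector exists is therefore at most
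$$
\sum_{l\ge0:\,2^l\le H}20^m2^{lp}n^{-(m-p)/8}\le2\cdot20^mH^pn^{-(m-p)/8}\le\left(80n^{-1/10}\right)^m=o(1).
$$
Here we used $H^p\le2^pe^\Lambda\le2^pn^{m/64}$ and $p\le m/64$. The $G_j$ are independent, so more than half of the blocks pass with probability tending to one.

(iii) Apply (F3) with $K=\max\{2,\lceil10c_0m\log m/\log n\rceil\}$, or find a shortest vector if $K\ge m$. The approximation factor is at most $n^{1/10}$. Each block takes time $\Lambda^{O(1)}2^{O(K)}$, where $K=O\{1+\Lambda\log\Lambda/(\log n)^2\}$. The remaining linear algebra takes time $n\Lambda^{O(1)}$. If $\Lambda\le c(\log n)^3/\log\log n$ with $c$ small, then $2^{O(K)}=O(n^{1/4})$.

It remains to account for finite precision. Let the algorithm also decline unless it can confirm that all $|X_{il}|\le n$ and that all singular values of $X_c$ exceed 1. This does not affect (ii). Then $O\{\log(n/a)\}$ digits suffice for all the computations, with comparisons rounded toward declining. Replacing $\Pi_j$ by a rational matrix within $1/(10H)$ in operator norm changes the length of each lattice vector by at most 10\%. The arguments for (i) and (ii) leave room for this change.
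\end{proof}

\subsection{Proof of Corollary~\ref{cor:power}}

\begin{proof}
Part (i) follows from Theorems~\ref{thm:llt} and~\ref{thm:cert}(i). Rounding $\cpv$ upward preserves exactness.

For (ii), the projection of $\varepsilon$ on $(\one,X)$ has norm $O_P(\sqrt p)$, and $\|\tau W\|=O(1)$. Hence $\|Y^\perp-\sigma\varepsilon\|=O_P(\sqrt p)$. It follows that $\|Y^\perp\|/\sqrt n\to\sigma$ in probability and that $\max_i|Y_i^\perp|=o_P(\sqrt n)$. Also $\|U^\T Y\|=O_P(\sqrt n\|\beta\|+\sqrt p)$. Thus $\Delta(Y)\to0$ in probability. Since $|z^\T X\beta|\le\rho\|X_c\beta\|=o_P(\sqrt n)$,
$$
z^\T Y/\|Y^\perp\|=h+z^\T\varepsilon/\sqrt n+o_P(1),
$$
which converges in distribution to $N(h,1)$. Theorem~\ref{thm:cert}(ii) and part (i) give the two limits.

Given $(X,z)$, the model differs by the mean shift $\tau z/2$ from the model with no effect and intercept $\beta_0+\tau/2$. An exact test has level $\alpha$ under the latter model. With normal errors, the Neyman--Pearson lemma bounds its power by $\Phi\{h-\Phi^{-1}(1-\alpha)\}$.
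\end{proof}

\subsection{Hiding a variable in the covariates}

Theorems~\ref{thm:hard} and~\ref{thm:promise} rest on one construction. It writes LWE samples into the digits of the covariates, so that balancing the covariates also fixes the signed sum of a chosen integer vector $\ell$.

\emph{Parameters.} Take $d=\lceil n^{\zeta/20}\rceil$ under Condition~\ref{cond:hard}(a), and $d=\lceil(\log n)^{2+\zeta/2}\rceil$ under Condition~\ref{cond:hard}(b). In both cases, $(\log n)^2\le d\le2n^{\zeta/20}$ and $d=o(\Lambda/\log n)$. Let $k\ge1$ be the largest integer with $q^{k-1}\le(na)^{-1/4}$. The bound $a\le n^{-1-\zeta}$ gives $\log\{1/(na)\}\ge(\zeta/3)\log(n/a)$. Together with $\log q\le3\log n$, this yields
\begin{equation}\label{eq:pk}
\zeta\Lambda/(36\log n)\le pk\le\Lambda.
\end{equation}
Set
$$
N=pk-d,\qquad N_0=\lceil5\log_2n\rceil,\qquad L=\lceil\log n\rceil,\qquad R=\rho\sqrt n\,(1+n^{-1/4}).
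$$
Then $N-N_0=\{1-o(1)\}pk$. On the event $\mathcal G$ defined in the proof of Theorem~\ref{thm:cert}, every $z'\in\Wa$ satisfies $\|X^\T z'\|\le R$.

For $x\in\R^p$, let $w(x)\in[0,1)^p$ be the fractional part of $Lx$. Let $D(x)\in\Z_q^{pk}$ list the first $k$ base-$q$ digits of each coordinate of $w(x)$. Split this list as $D(x)=(D'(x),D''(x))\in\Z_q^d\times\Z_q^N$. For an integer $l$, define $\Gamma(l)\in\Z_q^N$ by $\Gamma_j(l)=\lfloor ql/2^j\rfloor$ for $j\le N_0$ and $\Gamma_j(l)=0$ for $j>N_0$.

\emph{Input.} The input is a matrix $(A,B)\in\Z_q^{n\times d}\times\Z_q^{n\times N}$. In the \emph{uniform case} it is uniformly distributed. In the \emph{structured case}, $A$ is uniform and column $j$ of $B$ is $As_j+e_j$. The entries of the secrets $s_j$ and errors $e_j$ are independent draws from $\chi$ conditioned on $[-d,d]$.

The two cases are indistinguishable. The conditioning changes the distribution by $O(nNe^{-d/2})=o(1)$. Replacing the columns of $B$ by uniform columns one at a time changes the acceptance probability of a polynomial-time algorithm by at most $N/n=o(1)$ in total. Given the secrets, the rows of $(A,B)$ are independent. Let $\nu$ be the density of one row with respect to the uniform distribution, so that $\nu\equiv1$ in the uniform case.

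\emph{Construction.} Given $z\in\Wall$ and $\ell\in\Z^n$, both independent of the input, proceed as follows.
\begin{enumerate}
\item For $i<n$, draw $w_i$ uniformly from the points of $[0,1)^p$ whose listed digits are $(A_i,B_i+\Gamma(\ell_i))$.
\item Draw $b$ uniformly from the ball of radius $R$ in $\R^p$.
\item Draw $X$ from the standard Gaussian distribution conditioned on $X^\T z=b$ and on $w(X_i)=w_i$ for all $i<n$.
\end{enumerate}

\begin{lemma}\label{lem:hide}
Under Conditions~\ref{cond:size} and~\ref{cond:hard}, the construction can be simulated in polynomial time with error $o(1)$, and it has the following properties.
\begin{enumerate}
\item[(a)] Given $z$, $\ell$, and the secrets, the density of $X$ with respect to the standard Gaussian distribution is
$$
\{1+o(1)\}\,p_a^{-1}I_{\{\|X^\T z\|\le R\}}\,Q(X,\ell),\qquad Q(X,\ell)=\prod_{i<n}\nu\left\{D'(X_i),\,D''(X_i)-\Gamma(\ell_i)\right\},
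$$
where the $o(1)$ term is uniform.
\item[(b)] Let $z$ be uniform on $\Wall$ and let $\ell$ be generated from $z$ in polynomial time. In the uniform case, $(X,z)$ is within $o(1)$ of the Gaussian experiment in total variation. In both cases, $\mathcal G$ holds and $z\in\Wa$ with probability tending to one.
\item[(c)] In the structured case, suppose that $Q(X,\ell)>0$ and $\max_i|\ell_i|\le n^3$. If $z',z''\in\Wall$ satisfy $z'_n=z''_n$, $\|X^\T z'\|\le R$, and $\|X^\T z''\|\le R$, then $\ell^\T z'=\ell^\T z''$.
\item[(d)] In the structured case, $X_n$ lies in a set $\mathcal E$ that depends only on the secrets and has standard Gaussian measure at most $\exp(-\zeta^2\Lambda/400)$.
\end{enumerate}
\end{lemma}

\begin{proof}
In Step 3, the columns of $X$ are independent. Each is a discrete Gaussian on a coset of the lattice $\mathcal L=L^{-1}(\Z^n\cap\{x:z^\T x=0\})$. This lattice has the basis $(z_i\mathbf e_i-z_{i+1}\mathbf e_{i+1})/L$, $i<n$, where $\mathbf e_i$ is the $i$th coordinate vector. By \citet[Theorem 4.1]{gentry2008}, a discrete Gaussian with unit variance parameter and any center can be sampled in polynomial time, with total variation error $n^{-\omega(1)}$, from a basis whose vectors have length $o(1/\sqrt{\log n})$. This applies to $\mathcal L$.

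A polynomial-time algorithm reads only polynomially many digits of $X$. The density in (a) is at most exponential in a polynomial of $n$. Hence polynomially many extra digits of working precision reproduce the digits that are read, and decide the inequalities in (b), except with probability $o(1)$.

(a) We use the smoothing argument of \citet{mr2007}. By Poisson summation, a unit-variance Gaussian on the span of $\mathcal L$, with any center and reduced modulo $\mathcal L$, has a density within $\sum_{v\ne0}\exp(-2\pi^2\|v\|^2)$ of 1. The sum is over the dual lattice. A dual vector $v$ is determined by its integer inner products $m_i$ with the basis, and $\sum_im_i^2\le4\|v\|^2/L^2$. The sum is therefore at most
$$
\Big(\sum_{m\in\Z}e^{-\pi^2L^2m^2/2}\Big)^{n-1}-1=n^{-\omega(1)}.
$$
Thus, for standard Gaussian $X$, the conditional density of $(w(X_i))_{i<n}$ given $X^\T z$ is $1+n^{-\omega(1)}$ uniformly. The same argument for the lattice $L^{-1}\Z$ shows that each $w(X_i)$ has unconditional density $1+n^{-\omega(1)}$.

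Next, $X^\T z\sim N(0,nI_p)$ for standard Gaussian $X$. Since $a\to0$ and $pn^{-1/4}\to0$, its density on the ball of radius $R$, multiplied by the volume of that ball, is $p_a\{1+o(1)\}$ uniformly. The construction keeps the Gaussian conditional distribution given $((w(X_i))_{i<n},X^\T z)$. Its density is therefore the ratio of the two densities of this statistic, which is the stated expression.

(b) Take as reference the distribution under which $z$ is uniform on $\Wall$ and $X$ is an independent standard Gaussian matrix. Where $\Wa$ is nonempty, the Gaussian experiment has density $I_{\{z\in\Wa\}}|\Wall|/|\Wa|$. The uniform case has density $\{1+o(1)\}p_a^{-1}I_{\{\|X^\T z\|\le R\}}$. In the Gaussian experiment, $X$ is regular and $\mathcal G$ holds with probability tending to one, by Theorem~\ref{thm:cert}. Theorem~\ref{thm:llt} then shows that the ratio of the two densities tends to one in probability, which implies convergence in total variation. The last claim follows in the uniform case. It concerns an event that can be checked in polynomial time, so it also holds in the structured case.

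(c) Write $|x|_{\mathbb T}$ for the distance from $x$ to the nearest integer, and define $F_j(x)=\{D''_j(x)-s_j^\T D'(x)\}/q$ modulo 1. Let $c\in\{-1,0,1\}^n$ satisfy $\|X^\T c\|\le R$. For $t\le k$, the $t$th digit of coordinate $l$ of $w(X_i)$, divided by $q$, is within $1/q$ of $q^{t-1}LX_{il}$ modulo 1. Hence every coordinate of $\sum_ic_iD(X_i)/q$ is within
$$
q^{k-1}LR+n/q\le3Ln^{-\zeta/4}
$$
of an integer. As the absolute values of the entries of $s_j$ sum to at most $d^2$,
\begin{equation}\label{eq:phase}
\Big|\sum_{i=1}^nc_iF_j(X_i)\Big|_{\mathbb T}\le3(1+d^2)Ln^{-\zeta/4}\le\tfrac12n^{-\zeta/8}.
\end{equation}
Suppose that $Q(X,\ell)>0$ and $i<n$. Modulo 1, $F_j(X_i)$ is within $(d+1)/q$ of $\ell_i/2^j$ when $j\le N_0$, and within $d/q$ of 0 when $j>N_0$. These errors add up to at most $(d+1)/n\le n^{-\zeta/8}/2$.

Take $c=(z'-z'')/2$, for which $c_n=0$. By \eqref{eq:phase}, $|c^\T\ell/2^j|_{\mathbb T}<1/2$ for every $j\le N_0$. The integer $c^\T\ell$ has absolute value at most $n^4<2^{N_0}$. If it were nonzero, it would be an odd multiple of $2^{j-1}$ for some $j\le N_0$, and this distance would equal $1/2$. Hence $c^\T\ell=0$.

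(d) Taking $c=z$ in \eqref{eq:phase} shows that $X_n$ lies in
$$
\mathcal E=\{x:|F_j(x)|_{\mathbb T}\le n^{-\zeta/8}\text{ for all }N_0<j\le N\}.
$$
When the digits are uniform, the $F_j$ are independent and uniform on the multiples of $1/q$. By the proof of (a), the Gaussian measure of $\mathcal E$ is at most $2(3n^{-\zeta/8})^{N-N_0}$. By \eqref{eq:pk}, this is at most $\exp[-\{1-o(1)\}\zeta^2\Lambda/288]$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:hard}}

\begin{proof}
(i) Draw $z$ uniformly from $\Wall$ and run the construction with $\ell=z$. By Lemma~\ref{lem:hide}(b), the structured case is indistinguishable from the Gaussian experiment. Moreover, $\mathcal G$ holds and $z\in\Wa$ with probability tending to one. On this event, let $z'\in\Wa$ have $z'_n=z_n$. Lemma~\ref{lem:hide}(c) gives $z^\T z'=z^\T z=n$, so $z'=z$. By symmetry, $\Wa=\{z,-z\}$.

(ii) If $\Wa=\{z,-z\}$, then \eqref{eq:exact} gives $\phi(X,z,y)\le2\alpha$ for every $y$. The test thus rejects with probability at most $2\alpha+o(1)$ in the structured case. Generating $Y$ and running the test is a polynomial-time algorithm with input $(X,z)$. By (i), the same bound holds in the Gaussian experiment.
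\end{proof}

\subsection{Proof of Theorem~\ref{thm:promise}}

\begin{proof}
(i) Draw $z$ uniformly from $\Wall$ and $\varepsilon\sim N(0,I_n)$. Set $\xi=hz/\sqrt n+\varepsilon$ and $\ell_i=\lfloor n^2\xi_i\rfloor$. Run the construction, and let
$$
Y=(\beta_0+\tau/2)\one+X\beta+\sigma\xi.
$$
In the uniform case, the distribution of $X$ given $(z,\xi)$ does not depend on $\xi$. By Lemma~\ref{lem:hide}(b), $(X,z,Y)$ is then within $o(1)$ of the Gaussian experiment with model \eqref{eq:model}. It thus suffices to bound the rejection probability in the structured case.

Fix the secrets. Start from the distribution under which $z$ is uniform on $\Wall$, $X$ and $\xi$ are standard Gaussian, and all three are independent. Let $\mu$ be this distribution multiplied by $Q(X,\ell)$. The factor $Q(X,\ell)$ involves neither $z$ nor $X_n$. The total mass of $\mu$ is $1+o(1)$, because each $w(X_i)$ has density $1+n^{-\omega(1)}$ for Gaussian $X_i$. By Lemma~\ref{lem:hide}(a), the structured distribution of $(X,z,\xi)$ has $\mu$-density
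\begin{equation}\label{eq:dens}
\{1+o(1)\}\,p_a^{-1}I_{\{\|X^\T z\|\le R\}}\,\lambda(z,\xi),\qquad \lambda(z,\xi)=\exp\left(hz^\T\xi/\sqrt n-h^2/2\right).
\end{equation}

We first verify the promise. In the structured case, $\log\lambda\sim N(h^2/2,h^2)$, so $\log\lambda\le\zeta^2\Lambda/500$ with probability tending to one. Under $\mu$, the assignment $z$ is uniform and independent of $X$. Hence \eqref{eq:dens} and Lemma~\ref{lem:hide}(d) give
$$
P\left(z\in\Wa,\ |\Wa|<p_a|\Wall|,\ \log\lambda\le\zeta^2\Lambda/500\right)\le2e^{\zeta^2\Lambda/500}\mu(X_n\in\mathcal E)\le4e^{-\zeta^2\Lambda/2000}.
$$
By Lemma~\ref{lem:hide}(b), the following therefore hold together with probability tending to one: the promise, the event $\mathcal G$, the bound $\max_i|\ell_i|\le n^3$, and $z\in\Wa$.

Condition on $(X,\xi)$ satisfying the first three properties, on the event $z\in\Wa$, and on $z_n$. This fixes $Y$. The possible values of $z$ form exactly half of $\Wa$. For any two of them, Lemma~\ref{lem:hide}(c) gives $\ell^\T z'=\ell^\T z''$, and hence $|\xi^\T(z'-z'')|\le2/n$. The density \eqref{eq:dens} is thus constant on this half, up to a factor $1+o(1)$. Each point has conditional probability at most $\{2+o(1)\}/|\Wa|$. By \eqref{eq:exact}, the conditional rejection probability is at most $\{2+o(1)\}\alpha$.

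(ii) Since $|\Wall|\ge2^n/(n+1)$, Hoeffding's inequality gives, for $z$ uniform on $\Wall$, fixed $v\neq0$, and $x\ge0$,
\begin{equation}\label{eq:hoeff}
P(z^\T v\ge x\|v\|)\le(n+1)e^{-x^2/2}.
\end{equation}
Taking $v=y^\perp$ and dividing by the acceptance probability, which is at least $p_a/2$, proves exactness under the promise.

In the model, $Y^\perp/\sigma=hz^\perp/\sqrt n+\varepsilon^\perp$, and $\|z^\perp\|^2=n-O(1)$. Hence $z^\T Y^\perp/\sigma=\{1+o_P(1)\}h\sqrt n$ and $\|Y^\perp\|/\sigma\le h+\{1+o_P(1)\}\sqrt n$. Their ratio exceeds $\min(h,\sqrt n)/3$ with probability tending to one. The critical value of this ratio is $O(\sqrt\Lambda)$, which proves the claim.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:cond}}

\begin{proof}
(i) The vector $X^\T W$ takes at most $(n+1)^p$ values. Hence $|\mathcal F(X,z)|\ge(n+1)^{-p-1}|\Wall|$ with probability at least $1-1/(n+1)$. On this event, \eqref{eq:hoeff} bounds the conditional $p$-value by
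$$
(n+1)^{p+2}\exp\left\{-(z^\T Y)^2/(2\|Y\|^2)\right\}
$$
whenever $z^\T Y>0$. In probability, $z^\T Y/n\to\tau/2$, and $\|Y\|^2/n$ tends to a positive constant. Since $p\log n=o(n)$, the bound tends to zero.

(ii) Take $d=\lceil n^{\zeta/20}\rceil$ in the first case and $d=\lceil(\log n)^{2+\zeta/2}\rceil$ in the second. Let $t=\lceil4\log_2n\rceil$, so that $(d+1)t\le p$. We receive $(A,B)\in\Z_q^{n\times(d+1)}$, which is either uniform or has $B=As+e$.

Draw $z$ uniformly from $\Wall$, and set $C_i=B_i+2dz_i$ modulo $q$. Replace each of the $d+1$ entries of $(A_i,C_i)$ by a uniformly random integer in $[0,2^t)$ with the same residue modulo $q$. Use the binary digits of these integers as covariates of unit $i$, and fill the remaining covariates with fair coin flips. For uniform input, $(X,z)$ is within $n(d+1)q2^{-t}=o(1)$ of the distribution in the theorem, in total variation.

For structured input, $\max_i|e_i|\le d$ with probability tending to one. Assume this, let $z'\in\mathcal F(X,z)$, and let $S=\{i:z'_i\ne z_i\}$. Then $\sum_{i\in S}z_iX_i=0$. The residues $(A_i,C_i)$ are linear functions of $X_i$ modulo $q$, so
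$$
0\equiv\sum_{i\in S}z_i(C_i-A_i^\T s)\equiv\sum_{i\in S}(z_ie_i+2d)\pmod q.
$$
Each summand on the right lies in $[d,3d]$, and $3dn<q$. Hence $S$ is empty and $\mathcal F(X,z)=\{z\}$. Conditional exactness then forces $\phi(X,z,y)\le\alpha$ for every $y$. Generating $Y$ and running the test takes polynomial time, so the rejection probability for uniform input is also at most $\alpha+o(1)$.
\end{proof}

\end{document}
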